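\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand\D{\mathcal{D}}
\newcommand\E{\mathbb{E}}
\newcommand\R{\mathbb{R}}
\newcommand\N{\mathcal{N}}
\newcommand\Reg{\mathcal{R}}
\newcommand\eps{\varepsilon}
\newcommand\xt{\widetilde{x}}
\newcommand\CG{\mathrm{CG}}
\newcommand\ip[2]{\langle #1,#2\rangle}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}

\begin{document}

\title{Optimal Private Bandit Optimization in High Dimension\\ without Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to universal constants, the minimax regret of differentially private bandit convex optimization with Lipschitz losses in high dimension. For $T$ rounds in dimension $n\gtrsim T^{1/4}\sqrt{\log T}$, it is
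\[
\Theta\Big(\min\big\{T,\ \sqrt n\,T^{3/4}+\sqrt n\,T^{2/3}\eps^{-1/3}\big\}\Big).
\]
The upper bound holds in every dimension. It is attained by an $(\eps,0)$-private projection-free algorithm that makes at most $1+T/n^2$ linear optimization calls. This improves both the pure bound $\widetilde O(n^{3/2}T^{3/4}/\eps)$ and the approximate bound $\widetilde O((\sqrt nT^{3/4}+n\sqrt T)/\eps)$ of Ene, Nguyen and Vladu (AAAI '21), and answers their question about pure privacy. The lower bound holds for all $(\eps,\delta)$-private algorithms with $\delta\le\eps/\sqrt n$, regardless of computation. We also attain the rate up to logarithmic factors on every convex body while playing only feasible points, given a one-time rounding of the body.
\end{abstract}

\section{Introduction}

A service that learns from its users often sees just one number per user, namely the loss of the decision it made. Its later decisions are visible to everyone, and they can reveal that number. Differential privacy~\cite{DMNS} limits this leakage. We would like to know how much regret it adds.

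The question is most pressing when there are many decision variables. In that case even a Euclidean projection onto the decision set can be too expensive, and one turns to projection-free methods, which only optimize linear functions over the set. Ene, Nguyen and Vladu~\cite{ENV} gave the first private projection-free algorithm for bandit convex optimization. Their regret bounds are the non-private bound multiplied by $1/\eps$, with a further factor $n$ under pure privacy. They asked whether the loss under pure privacy can be reduced.

In this work we find the optimal regret in high dimension. It is the same for pure and approximate privacy, and the same with or without projections.

\medskip
{\bf Our Contributions.}
All of our bounds are expressed through the parameter
\begin{equation}\label{eq:K}
K=\frac{\min\{T^{1/2},(\eps T)^{2/3}\}}{n},\qquad\text{for which}\qquad
\frac{T}{\sqrt{1+K}}=\Theta\bigg(\min\Big\{T,\ \sqrt n\,T^{3/4}+\frac{\sqrt n\,T^{2/3}}{\eps^{1/3}}\Big\}\bigg).
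\end{equation}
The first theorem is in the model of~\cite{ENV}, which we recall in Section~\ref{sec:prelim}. In this model the losses are fixed in advance, each vanishes somewhere in the domain, and they may be evaluated near the domain.

\begin{thm}\label{thm:upper}
Let $\D\subset\R^n$ be a compact convex set of diameter at most $D$, given by a linear optimization oracle, and let the losses be convex and $L$-Lipschitz. For all $n,T\ge1$ and $\eps>0$, Algorithm~\ref{alg:main} is $(\eps,0)$-differentially private and satisfies
\[
\E\Reg_T\le \frac{108\,LDT}{\sqrt{1+K}}=O\bigg(LD\sqrt n\Big(T^{3/4}+\frac{T^{2/3}}{\eps^{1/3}}\Big)\bigg).
\]
It makes at most $1+T/n^2$ oracle calls. After one initial call, each round uses at most one call and $O(n)$ arithmetic operations.
\end{thm}

\begin{thm}\label{thm:lower}
There are universal constants $c,C>0$ with the following property. Let $\D$ be the unit Euclidean ball, let $L=1$, and suppose that $n\ge C(1+K)\log(2T)$ and $0\le\delta\le\eps/\sqrt n$. For every $(\eps,\delta)$-differentially private algorithm, even one that may play anywhere in $\R^n$, there is a fixed loss sequence on which
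\[
\E\Reg_T\ge \frac{c\,T}{\sqrt{1+K}}.
\]
\end{thm}

The condition on $n$ holds for every $\eps$ once $n\ge C'T^{1/4}\sqrt{\log(2T)}$, and it is weaker for small $\eps$. The condition on $\delta$ allows every $\delta\le n/T$ when $K\ge1$. The two theorems thus identify the minimax regret whenever the regret per round in \eqref{eq:K} is at least of order $\sqrt{\log(2T)/n}$. Some such restriction is necessary, since for fixed $n$ and $\eps$ the regret eventually grows like $\sqrt T$, up to logarithms.

To keep all actions inside $\D$, the algorithm of~\cite{ENV} needs a ball of radius $r$ in $\D$ and loses a factor $D/r$. This factor is polynomial in $n$ already for the simplex. Our third result replaces it by logarithms.

\begin{thm}\label{thm:feasible}
Suppose that the losses are defined only on the convex body $\D$. Given a $\rho$-rounding of $\D$ (Definition~\ref{def:round}), there is an $(\eps,0)$-differentially private algorithm that plays only points of $\D$, makes $O((T/n^2)\log(2T))$ linear optimization calls, and satisfies
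\[
\E\Reg_T=O\bigg(\rho\log^2(2T)\cdot\frac{LDT}{\sqrt{1+K}}\bigg).
\]
Every convex body has a $\rho$-rounding with $\rho=O(\log^3(2n))$.
\end{thm}

A rounding consists of a center and a covariance matrix that depend only on $\D$. Its existence follows from a theorem of Bizeul and Klartag~\cite{BK}. The cost of computing it is not included in the oracle count.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lccl}
\hline
 & Privacy & Linear oracle only & Regret\\
\hline
Smith and Thakurta~\cite{ST} & $(\eps,0)$ & no & $nT^{3/4}/\eps$\\
Ene, Nguyen and Vladu~\cite{ENV} & $(\eps,0)$ & yes & $n^{3/2}T^{3/4}/\eps$\\
Ene, Nguyen and Vladu~\cite{ENV} & $(\eps,\delta)$ & yes & $(\sqrt nT^{3/4}+n\sqrt T)/\eps$\\
Batching~\cite{ART} applied to~\cite{FKM} & $(\eps,0)$ & no & $\sqrt nT^{3/4}/\eps^{1/4}$\\
Batching~\cite{ART} applied to~\cite{BJLR,HZ} & $(\eps,0)$ & no & $n^{3/2}\sqrt{T/\eps}$\\
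Theorem~\ref{thm:upper} & $(\eps,0)$ & yes & $\sqrt nT^{3/4}+\sqrt nT^{2/3}/\eps^{1/3}$\\
\hline
\end{tabular}
\caption{Upper bounds for $\eps\le1$ and $L,D=O(1)$. Logarithmic factors are omitted; the last row has none.}
\label{tab}
\end{table}

Table~\ref{tab} compares Theorem~\ref{thm:upper} with earlier bounds. In our bound the privacy term is dominated as soon as $\eps\ge T^{-1/4}$. The two batching rows come from averaging $1/\eps$ observations, adding Laplace noise, and passing the result to a noise-tolerant algorithm. Asi, Raman and Talwar~\cite{ART} state this reduction for multi-armed bandits, and we list its convex analogues as benchmarks. A further benchmark comes from calibrating the Gaussian noise in~\cite{ENV} to a single round instead of a whole batch. Their regret lemma then gives $\widetilde O(\sqrt nT^{3/4}+n\sqrt T/\eps)$. For $T=n^3$ and $\eps=1/n$, all of these bounds are at least $T$, whereas the minimax regret is $\Theta(Tn^{-1/6})$.

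\medskip
{\bf Our Techniques.}
Both bounds reflect the same count. Average regret $1/\sqrt k$ takes $k$ gradient estimates of constant accuracy. Each estimate takes $n$ scalar measurements of accuracy $1/\sqrt{nk}$, and each private measurement takes $nk+\sqrt{nk}/\eps$ rounds. Solving for $k$ gives $k\approx K$.

The algorithm follows this count. It keeps one random direction for a block of rounds, flips its sign at random in each round, and releases one noisy scalar per block. Adding scalar noise along a shared direction is an idea from offline private zeroth-order optimization~\cite{DPZero,Tang}, where each loss can be evaluated twice. The random signs let us use one evaluation of each loss. We bound the variance by concentration on the sphere, as Shamir~\cite{Shamir} does for two-point feedback. The outer loop, with its approximate projections, comes from~\cite{GK,ENV}.

The lower bound has two parts. We first show that a private learner cannot track the minimizer of a distance-like loss when that minimizer makes $k$ random steps. The proof combines the integration by parts behind the van Trees inequality~\cite{GL} with the score attack~\cite{CWZ}. A bandit learner chooses its own measurement directions, so we run the attack only in the half of the space that it has explored least. This gains a factor $\sqrt n$. We then modify the losses so that the endpoint of the walk is nearly optimal in \emph{every} round. In high dimension the learner is unlikely to query any point where a loss was modified, so its tracking error becomes regret. Hiding a convex modification in an unknown direction is in the spirit of the wall function of~\cite{BJLLS} and the hidden minimizer of~\cite{BLS}.

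For Theorem~\ref{thm:feasible} we explore with a Gaussian that fits inside $\D$ with high probability. The resulting gradient noise may have a huge Euclidean norm, but its inner products with points of $\D$ are small. We absorb it with a random playout potential~\cite{RSS}, whose gradient we approximate by multilevel Monte Carlo~\cite{Giles}. Sampling a perturbed leader was used for projection-free learning in~\cite{HM}.

\medskip
{\bf Other Related Work.}
Projection-free online learning goes back to Hazan and Kale~\cite{HK}, and oracle lower bounds for it were proved recently~\cite{Agg,WGKT}. Without privacy, the bandit rate $\sqrt nT^{3/4}$ is due to Flaxman, Kalai and McMahan~\cite{FKM}, and to Garber and Kretzu~\cite{GK} with a linear oracle. Second-order methods achieve $\widetilde O(n^{3/2}\sqrt T)$~\cite{BJLR,HZ}, which is smaller only when $T\gtrsim n^4$. They also use a one-time affine preprocessing of the domain.

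The closest lower bound is that of Rajaraman and Han~\cite{RH}. Using Fisher information and a different construction, they prove the non-private bound $\Omega(\sqrt nT^{3/4})$ for $n^2\lesssim T\lesssim n^{10/3}$, with a single loss observed in noise. Theorem~\ref{thm:lower} uses changing losses, reaches $T\approx n^4/\log^2n$, and includes the privacy term. Menart and Nikolov~\cite{MN} prove lower bounds for offline optimization with private gradient oracles. For private online learning with linear losses or full information, see~\cite{AS,AKLT}.

\section{Preliminaries}\label{sec:prelim}

{\bf Bandit Convex Optimization.}
The losses $f_1,\dots,f_T$ are fixed before the game starts, as in the analysis of~\cite{ENV}. An algorithm computes its action $x_t$ as a measurable function of a random seed and the values $f_1(x_1),\dots,f_{t-1}(x_{t-1})$. Its regret is
\[
\Reg_T=\sum_{t=1}^Tf_t(x_t)-\sum_{t=1}^Tf_t(x^*),\qquad x^*\in\arg\min_{x\in\D}\sum_{t=1}^Tf_t(x).
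\]

\medskip
{\bf Parameters and Assumptions.}
We write $\|\cdot\|$ for the Euclidean norm, and $\mathbb B$ and $\mathbb S$ for the unit ball and sphere of $\R^n$. A loss is \emph{admissible} if it is convex, $L$-Lipschitz, and zero at some point of $\D$. All losses are assumed admissible. Except in Appendix~\ref{sec:domain}, they are also defined outside $\D$. Algorithm~\ref{alg:main} evaluates them only within its smoothing radius of $\D$. In the upper bounds we rescale and translate so that $L=D=1$ and $0\in\D$. Then $|f_t|\le1$ on $\D$, and this is the only use the upper bounds make of the zero of $f_t$.

\medskip
{\bf Differential Privacy.}
Two sequences of admissible losses are \emph{neighbors} if they differ in at most one round.

\begin{definition}
An algorithm is $(\eps,\delta)$-differentially private if, for all neighbors $F,F'$ and all measurable sets $S$,
\[
\Pr\nolimits_F[(x_1,\dots,x_T)\in S]\le e^\eps\Pr\nolimits_{F'}[(x_1,\dots,x_T)\in S]+\delta.
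\]
\end{definition}

If $\eps\le1$ and $A$ is a function of the actions with $|A|\le M$, then
\begin{equation}\label{eq:dp}
|\E_FA-\E_{F'}A|\le2\eps\,\E_{F'}|A|+2\delta M.
\end{equation}
Indeed, for $A\ge0$, integrating over level sets gives $e^{-\eps}(\E_{F'}A-\delta M)\le\E_FA\le e^\eps\E_{F'}A+\delta M$. Apply this to the positive and negative parts of $A$, and use $1-e^{-\eps}\le e^\eps-1\le2\eps$.

\medskip
{\bf The Projection-Free Setting.}
Given $v\in\R^n$, the oracle returns a minimizer of $\ip vx$ over $\D$. The Euclidean projection $\Pi$ onto $\D$ appears only in the analysis. Let $\CG_N(y)\in\D$ be the result of $N\ge1$ conditional gradient steps on $\frac12\|x-y\|^2$, started at $0$. Each step uses one oracle call. The objective gap is at most $2/(N+2)$ by \cite[Theorem~1]{Jaggi}, so strong convexity gives
\begin{equation}\label{eq:cg}
\|\CG_N(y)-\Pi(y)\|\le2/\sqrt N.
\end{equation}

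\medskip
{\bf The Conjugate Potential.}
For a step size $\eta>0$, let
\begin{equation}\label{eq:phi}
\Phi(s)=\max_{x\in\D}\Big\{-\ip sx-\frac{\|x\|^2}{2\eta}\Big\}.
\end{equation}
This function is convex, and its gradient $\nabla\Phi(s)=-\Pi(-\eta s)$ is $\eta$-Lipschitz. Also $\Phi(0)=0$ and $\Phi(s)\ge-\ip s{x^*}-1/(2\eta)$.

\medskip
{\bf Smoothing.}
We use the following standard facts.

\begin{lem}[\cite{FKM}]\label{lem:smooth}
Let $f$ be convex and $1$-Lipschitz, and let $\widehat f(x)=\E_{v\sim\mathbb B}f(x+\zeta v)$. Then $\widehat f$ is convex, differentiable and $1$-Lipschitz, $f\le\widehat f\le f+\zeta$, and $\nabla\widehat f(x)=\frac n\zeta\E_{u\sim\mathbb S}[f(x+\zeta u)u]$.
\end{lem}

If $\Delta:\mathbb S\to\R$ is odd and $\zeta$-Lipschitz, then
\begin{equation}\label{eq:poincare}
\E_{u\sim\mathbb S}\Delta(u)^2\le2\zeta^2/n.
\end{equation}
For $n\ge2$ this follows from the Poincar\'e inequality on the sphere, whose constant is $1/(n-1)$. For $n=1$ it is immediate.

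\section{Algorithm}\label{sec:alg}

If $K<1$, the algorithm always plays $0$. This is private and has regret at most $T\le\sqrt2\,T/\sqrt{1+K}$. Assume from now on that $K\ge1$, and set
\[
k=\lfloor K\rfloor,\qquad B=\Big\lceil\frac T{nk}\Big\rceil,\qquad \zeta=\eta=\frac1{\sqrt k},\qquad\beta=\frac{\zeta}{\sqrt n}=\frac1{\sqrt{nk}}.
\]
Time is divided into $k$ \emph{phases}, each made of $n$ \emph{blocks} of $B$ rounds. We pad the sequence with zero losses to length $knB\le2T$, which does not change the regret. Since $nk\le\min\{T^{1/2},(\eps T)^{2/3}\}$, we have
\begin{equation}\label{eq:params}
\frac1{\sqrt B}\le\beta\qquad\text{and}\qquad\frac1{\eps B}\le\beta.
\end{equation}

\begin{algorithm}[h]
\caption{\textsc{SignedBlockBandit}$(T,\eps)$}
\label{alg:main}
\begin{algorithmic}[1]
\STATE $s_0=0$, $\xt_1=0$
\FOR{$j=1$ {\bfseries to} $k$}
  \STATE During this phase, compute $\xt_{j+1}=\CG_k(-\eta s_{j-1})$, one step per round.
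  \FOR{$i=1$ {\bfseries to} $n$}
    \STATE Draw $u_{j,i}$ uniformly from $\mathbb S$. Let $I_{j,i}$ be the next $B$ rounds.
    \STATE In each round $t\in I_{j,i}$, draw a uniform sign $\sigma_t$ and play $x_t=\xt_j+\zeta\sigma_tu_{j,i}$.
    \STATE $a_{j,i}=\frac1B\big(\sum_{t\in I_{j,i}}\sigma_tf_t(x_t)+\nu_{j,i}\big)$, where $\nu_{j,i}$ is Laplace with scale $4/\eps$.
  \ENDFOR
  \STATE $g_j=\frac1\zeta\sum_{i=1}^na_{j,i}u_{j,i}$ and $s_j=s_{j-1}+g_j$
\ENDFOR
\end{algorithmic}
\end{algorithm}

A phase has $nB\ge k$ rounds, so the conditional gradient steps fit inside it. They use $k^2\le T/n^2$ oracle calls in total. One more call finds the point of $\D$ that serves as the origin. The next section proves the following bound.

\begin{lem}\label{lem:regret}
Algorithm~\ref{alg:main} satisfies $\E\Reg_T\le62\,T/\sqrt k$.
\end{lem}

\section{Regret Analysis}\label{sec:regret}

We first reduce to a linear problem with one step per phase. The reduction is used again in Appendix~\ref{sec:domain}.

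\begin{lem}\label{lem:reduce}
Let $\widehat f_t$ be convex, differentiable and $1$-Lipschitz with $f_t\le\widehat f_t\le f_t+\zeta$. Suppose that all actions of phase $j$ lie within distance $\zeta$ of a point $y_j$, and let $\bar g_j$ be the average of $\nabla\widehat f_t(y_j)$ over the phase. Then for any points $z_1,\dots,z_k$,
\[
\Reg_T\le nB\sum_{j=1}^k\Big(\ip{\bar g_j}{z_j-x^*}+\|y_j-z_j\|+2\zeta\Big).
\]
\end{lem}
\begin{proof}
For $t$ in phase $j$,
\[
f_t(x_t)-f_t(x^*)\le\widehat f_t(y_j)-\widehat f_t(x^*)+2\zeta\le\ip{\nabla\widehat f_t(y_j)}{y_j-x^*}+2\zeta.
\]
Sum over $t$ and use $\|\bar g_j\|\le1$.
\end{proof}

In this section $y_j=\xt_j$, and $\widehat f_t$ is the smoothing from Lemma~\ref{lem:smooth}. We write $\E_j$ for expectation conditioned on $\xt_j$ and on everything before phase $j$.

\begin{lem}\label{lem:grad}
For every phase, $\E_jg_j=\bar g_j$ and $\E_j\|g_j\|^2\le39$.
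\end{lem}
\begin{proof}
Fix a block $I$ and drop its indices. Checking both values of each sign shows that
\begin{equation}\label{eq:decomp}
a=\underbrace{\frac1B\sum_{t\in I}\frac{f_t(y_j+\zeta u)-f_t(y_j-\zeta u)}2}_{\Delta(u)}
+\frac1B\sum_{t\in I}\sigma_t\,\frac{f_t(y_j+\zeta u)+f_t(y_j-\zeta u)}2+\frac\nu B.
\end{equation}
Given $u$, the last two terms are independent and have mean zero. By Lemma~\ref{lem:smooth} and the symmetry of $u$,
\[
\frac1\zeta\,\E_j[au]=\frac1\zeta\,\E_j[\Delta(u)u]=\frac1{nB}\sum_{t\in I}\nabla\widehat f_t(y_j).
\]
Summing over the blocks gives $\E_jg_j=\bar g_j$.

The function $\Delta$ is odd and $\zeta$-Lipschitz, and $|f_t(y_j\pm\zeta u)|\le2$. Hence \eqref{eq:poincare} and \eqref{eq:params} give
\[
\E_ja^2\le\frac{2\zeta^2}n+\frac4B+\frac{32}{(\eps B)^2}\le38\beta^2.
\]
The $n$ blocks of a phase are conditionally independent, so $\E_j\|g_j\|^2\le\|\bar g_j\|^2+38n\beta^2/\zeta^2\le39$.
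\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:regret}]
Let $z_j=\Pi(-\eta s_{j-1})$. The smoothness of $\Phi$ gives $\Phi(s_j)\le\Phi(s_{j-1})-\ip{g_j}{z_j}+\frac\eta2\|g_j\|^2$. We sum over $j$, use the lower bound on $\Phi(s_k)$, and apply Lemma~\ref{lem:grad}:
\[
\E\sum_{j=1}^k\ip{\bar g_j}{z_j-x^*}=\E\sum_{j=1}^k\ip{g_j}{z_j-x^*}\le\frac1{2\eta}+\frac{39\eta k}2=20\sqrt k.
\]
We have $\xt_1=z_1$. For $j\ge2$, inequality \eqref{eq:cg} and the nonexpansiveness of $\Pi$ give
\[
\E\|\xt_j-z_j\|\le\frac2{\sqrt k}+\eta\,\E\|g_{j-1}\|\le\frac9{\sqrt k}.
\]
Lemma~\ref{lem:reduce} now yields $\E\Reg_T\le nB(20+9+2)\sqrt k\le62\,T/\sqrt k$.
\end{proof}

\section{Privacy Analysis}\label{sec:privacy}

Each loss enters a single scalar, so no composition is needed.

\begin{lem}\label{lem:privacy}
Algorithm~\ref{alg:main} is $(\eps,0)$-differentially private.
\end{lem}
\begin{proof}
Condition on all directions and signs, whose distribution does not depend on the losses. The actions in a block are then a fixed function of the scalars $a_{j,i}$ of earlier blocks. It therefore suffices to show that the sequence of scalars is private.

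The joint density of this sequence is a product of conditional Laplace densities. Evaluate it at the same point for two neighboring loss sequences. The actions are the same in both cases, so all factors agree except the one for the block containing the changed loss. In that block, $\sum_t\sigma_tf_t(x_t)$ changes by at most $4$, because $|f_t(x_t)|\le2$. The noise has scale $4/\eps$, so the ratio of the densities is at most $e^\eps$.
\end{proof}

Theorem~\ref{thm:upper} follows from Lemmas~\ref{lem:regret} and~\ref{lem:privacy}, since $1+K\le3k$ and $62\sqrt3<108$.

\section{Lower Bound}\label{sec:lower}

In this section $\D=\mathbb B$ and $L=1$. We fix an $(\eps,\delta)$-private algorithm under the hypotheses of Theorem~\ref{thm:lower}. Taking $C$ large, we may assume $n\ge54$. We now use the parameters
\[
k=\lceil54K\rceil,\qquad m=\lfloor T/k\rfloor,\qquad d=n-1,\qquad\alpha=\frac1{8\sqrt k},\qquad\tau=\frac\alpha{3200}.
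\]
Since $54K\le\sqrt T$, we have $k\le T$ and $km\ge T/2$. There are $k$ phases of $m$ rounds, and any remaining rounds have zero loss. At least one of the following holds:
\begin{equation}\label{eq:cases}
\text{(a)}\quad m\le\frac{kd^2}{700},\qquad\qquad\text{(b)}\quad\eps\le1\ \text{ and }\ m\le\frac{\sqrt k\,d^{3/2}}{80\,\eps}.
\end{equation}
Indeed, $kd\ge27nK$. If $nK=\sqrt T$, then $(kd)^2\ge729\,T$, which gives (a). Otherwise $nK=(\eps T)^{2/3}<\sqrt T$. Then $\eps\le1$ and $(kd)^{3/2}\ge140\,\eps T$, which gives (b).

\subsection{The Hard Losses}

For $a>0$, let $p_a(z)=a^{-1}\cos^2(\pi z/(2a))$ on $[-a,a]$ and $p_a(z)=0$ elsewhere. This is a continuously differentiable symmetric density. Direct integration gives
\begin{equation}\label{eq:cos}
\int p_a'=0,\qquad\int|p_a'|=\frac2a,\qquad\int_{-a}^a\frac{(p_a')^2}{p_a}=\frac{\pi^2}{a^2}.
\end{equation}
Draw $\theta_1,\dots,\theta_k$ independently from the product density $\mu=p_{\alpha/\sqrt d}^{\otimes d}$. It is supported on the cube $\Theta=[-\alpha/\sqrt d,\alpha/\sqrt d]^d$, so $\|\theta_j\|\le\alpha$. Independently, draw $\xi_1,\dots,\xi_T\in[1/4,3/4]$ i.i.d.\ from the density $p(z)=p_{1/4}(z-1/2)$.

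Define a random walk by $c_0=0$ and $c_j=c_{j-1}+Q_j\theta_j$. Here $Q_j\in\R^{n\times d}$ is a measurable function of $c_{j-1}$ whose columns are orthonormal and orthogonal to $c_{j-1}$. By Pythagoras, $\|c_j\|\le\alpha\sqrt k=1/8$. Let
\begin{align}
h_j(x)&=\sqrt{\|x-c_j\|^2+4\alpha^2-\|\theta_j\|^2}\label{eq:h1}\\
&=\sqrt{\|x-c_{j-1}\|^2-2\ip{Q_j^\top(x-c_{j-1})}{\theta_j}+4\alpha^2},\label{eq:h2}\\
\widetilde h_j(x)&=\min_{0\le\lambda\le1}\big\{h_j\big(x-\lambda(c_k-c_j)\big)+\lambda\tau\big\}.\notag
\end{align}
In round $t$ of phase $j$, the \emph{tracking loss} is $h_j-\xi_t$ and the \emph{hard loss} is $\widetilde h_j-\xi_t$.

\begin{lem}\label{lem:props}
The tracking losses and the hard losses are admissible. Moreover:
\begin{enumerate}
\item[(i)] $h_j(c_j)\le\widetilde h_j(x)\le h_j(x)$ for all $x$, and $\widetilde h_j(c_k)\le h_j(c_j)+\tau$;
\item[(ii)] if $\ip{\nabla h_j(x)}{c_k-c_j}\le\tau$, then $\widetilde h_j(x)=h_j(x)$;
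\item[(iii)] $h_j(x)-h_j(c_j)\ge r^2/(5\alpha)$, where $r=\min\{\|x-c_j\|,2\alpha\}$.
\end{enumerate}
\end{lem}
\begin{proof}
By \eqref{eq:h1}, $h_j$ is smooth, convex, $1$-Lipschitz, and minimized at $c_j$. The function $\widetilde h_j$ is convex as a partial minimum of a jointly convex function. It is $1$-Lipschitz as a minimum of $1$-Lipschitz functions.

The lower bound in (i) holds because $c_j$ minimizes $h_j$. The upper bounds follow by taking $\lambda=0$ and $\lambda=1$. Under the hypothesis of (ii), convexity gives $h_j(x-\lambda(c_k-c_j))\ge h_j(x)-\lambda\tau$, which proves (ii). For (iii), put $b=h_j(c_j)\le2\alpha$. The difference is at least $\sqrt{r^2+b^2}-b=r^2/(\sqrt{r^2+b^2}+b)\ge r^2/(5\alpha)$.

Both functions are at most $2\alpha\le1/4$ at $c_j$. On the unit sphere both are at least $7/8$, since they dominate the distance to the segment $[c_j,c_k]\subset\frac18\mathbb B$. So each takes the value $\xi_t$ somewhere in $\mathbb B$, and the losses are admissible.
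\end{proof}

\subsection{A Private Learner Cannot Track the Walk}

\begin{lem}\label{lem:track}
Run the algorithm on the tracking losses. For every phase $j$ and every round $t_0$ in it,
\[
\E\min\{\|x_{t_0}-c_j\|^2,4\alpha^2\}\ge\alpha^2/160.
\]
\end{lem}
\begin{proof}
Write $\theta=\theta_j$. All sums and products over $t$ range over phase $j$. Let $\widehat\theta$ be the projection of $Q_j^\top(x_{t_0}-c_{j-1})$ onto $\Theta$. Since $Q_j^\top(x_{t_0}-c_{j-1})-\theta=Q_j^\top(x_{t_0}-c_j)$, we have
\[
\|\theta-\widehat\theta\|\le\min\{\|x_{t_0}-c_j\|,2\alpha\}.
\]

\emph{The least explored subspace.} Let $v_t$ be the unit vector in the direction of $Q_j^\top(x_t-c_{j-1})$, or zero if that vector is zero. The matrix $V=\sum_tv_tv_t^\top$ has trace at most $m$. Let $P$ be the orthogonal projector onto the span of its eigenvectors with eigenvalue at most $2m/d$. Then $\operatorname{tr}P\ge d/2$. Put
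\[
w=P(\theta-\widehat\theta).
\]
Since $\|w\|\le\|\theta-\widehat\theta\|$, it suffices to prove $\E\|w\|^2\ge\alpha^2/160$.

By \eqref{eq:h2}, the gradient of $h_j(x_t)$ with respect to $\theta$, with $x_t$ held fixed, is
\[
\gamma_t=-\frac{Q_j^\top(x_t-c_{j-1})}{h_j(x_t)}.
\]
This is a multiple of $v_t$. Its norm is at most $2$, because $\|x_t-c_{j-1}\|\le\|x_t-c_j\|+\alpha\le2h_j(x_t)$. The numbers $A_t=\ip w{\gamma_t}$ therefore satisfy
\begin{equation}\label{eq:At}
|A_t|\le4\alpha,\qquad\sum_t|A_t|\le2\sqrt{m\,w^\top Vw}\le\frac{6\alpha m}{\sqrt d}.
\end{equation}

\emph{Integration by parts.} For this step only, condition on the algorithm's seed and on the variables $\theta_i$ and $\xi_t$ of earlier phases. Let $o=(o_t)_t$ be the values observed in phase $j$. Each $x_t$ is a function of the earlier entries of $o$, so $P$ and $\widehat\theta$ are functions of $o$ alone. The joint density of $(\theta,o)$ is
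\[
q(\theta,o)=\mu(\theta)\prod_tp\big(h_j(x_t)-o_t\big).
\]
For fixed $o$, it is continuously differentiable in $\theta$ and vanishes on the boundary of $\Theta$. Hence $\int_\Theta\operatorname{div}_\theta(qw)\,d\theta=0$. Also $\operatorname{div}_\theta w=\operatorname{tr}P$, and $\nabla_\theta q=0$ wherever $q=0$. We integrate over $o$ and then remove the conditioning. With $\psi=p'/p$, this gives
\begin{equation}\label{eq:stein}
\frac d2\le\E\operatorname{tr}P=-\E\ip w{\nabla\log\mu(\theta)}-\E\ip wS,\qquad\text{where } S=\sum_t\psi(\xi_t)\gamma_t.
\end{equation}
All terms are integrable, since $w$ and $\gamma_t$ are bounded and \eqref{eq:cos} gives
\[
\E\psi(\xi_t)=0,\qquad\E|\psi(\xi_t)|=8,\qquad\E\psi(\xi_t)^2=16\pi^2,\qquad\E\|\nabla\log\mu(\theta)\|^2=\frac{\pi^2d^2}{\alpha^2}.
\]
We next show that $|\E\ip wS|\le d/4$ in both cases of \eqref{eq:cases}.

\emph{Case (a).} The variable $\xi_t$ is independent of $\gamma_t$ and the earlier summands of $S$ taken together. So the summands are martingale differences, and $\E\|S\|^2\le64\pi^2m$. Thus
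\[
|\E\ip wS|\le2\alpha\cdot8\pi\sqrt m=2\pi\sqrt{m/k}\le d/4.
\]

\emph{Case (b).} Fix $\theta_1,\dots,\theta_k$ and all $\xi_s$ with $s\ne t$. Then $A_t$ is a fixed function of the actions, and any two values $z,z'$ of $\xi_t$ give neighboring loss sequences. Applying \eqref{eq:dp} and averaging over the fixed variables, we get
\[
\big|\E[A_t\mid\xi_t=z]-\E[A_t\mid\xi_t=z']\big|\le2\eps\,\E\big[|A_t|\ \big|\ \xi_t=z'\big]+8\alpha\delta.
\]
Averaging over $z'\sim p$ shows that $|\E[A_t\mid\xi_t=z]-\E A_t|\le2\eps\,\E|A_t|+8\alpha\delta$ for every $z$. Since $\psi(\xi_t)$ has mean zero and $\E|\psi(\xi_t)|=8$,
\[
|\E[\psi(\xi_t)A_t]|\le16\eps\,\E|A_t|+64\alpha\delta.
\]
We sum over $t$, and use \eqref{eq:At} and $\delta\le\eps/\sqrt d$:
\[
|\E\ip wS|\le\frac{160\,\eps\alpha m}{\sqrt d}=\frac{20\,\eps m}{\sqrt{kd}}\le\frac d4.
\]

In both cases, \eqref{eq:stein} and Cauchy--Schwarz give $d/4\le(\pi d/\alpha)\sqrt{\E\|w\|^2}$. Therefore $\E\|w\|^2\ge\alpha^2/(16\pi^2)\ge\alpha^2/160$.
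\end{proof}

\subsection{From Tracking Error to Regret}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Run the algorithm on the tracking losses and on the hard losses, with the same seed and the same $\theta_j$ and $\xi_t$. Let $x_t$ denote the actions of the tracking run. Let $\mathcal G$ be the event that $\ip{\nabla h_j(x_t)}{c_k-c_j}\le\tau$ for every phase $j$ and every round $t$ in it. By Lemma~\ref{lem:props}(ii) and induction on $t$, the two runs have the same actions and observations on $\mathcal G$.

Fix a round $t$ in a phase $j$. The vector $e=\nabla h_j(x_t)$ has norm at most $1$. It is determined by the seed, the $\xi_s$, and $\theta_1,\dots,\theta_j$; we condition on these. Then
\[
\ip e{c_k-c_j}=\sum_{i>j}\ip{Q_i^\top e}{\theta_i}.
\]
Given the earlier steps, $Q_i$ is fixed and $\theta_i$ has independent centered coordinates bounded by $\alpha/\sqrt d$. By Hoeffding's lemma, each summand is conditionally subgaussian with variance proxy $\alpha^2/d$. A Chernoff bound and a union bound give
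\[
\Pr[\mathcal G^c]\le T\exp\Big(-\frac{\tau^2d}{2k\alpha^2}\Big)=T\exp\Big(-\frac d{2\cdot3200^2\,k}\Big)\le\frac1{1280}.
\]
The last step holds for large $C$, because $k\le54(1+K)$ and $n\ge C(1+K)\log(2T)$.

We compare the hard run with the point $c_k\in\mathbb B$. Let $r_t=\min\{\|x_t-c_j\|,2\alpha\}$ for $t$ in phase $j$. By Lemma~\ref{lem:props}(i) and (iii), the regret of the hard run satisfies
\[
\Reg_T\ge\mathbf 1_{\mathcal G}\sum_{t=1}^{km}\frac{r_t^2}{5\alpha}-km\tau.
\]
Lemma~\ref{lem:track} gives $\E[\mathbf 1_{\mathcal G}r_t^2]\ge\alpha^2/160-4\alpha^2/1280=\alpha^2/320$. Hence
\[
\E\Reg_T\ge km\Big(\frac\alpha{1600}-\frac\alpha{3200}\Big)\ge\frac{T}{51200\sqrt k}\ge\frac{c\,T}{\sqrt{1+K}}.
\]
The hard losses are drawn independently of the algorithm's seed. So some fixed realization of them forces at least this expected regret.
\end{proof}

\section{Discussion and Open Problems}

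In high dimension, the optimal private regret is achieved with one Laplace variable per block and no projections. In particular, the gap between pure and approximate privacy in the bounds of~\cite{ENV} is not inherent to the problem in this range.

Our results do not determine the minimax regret when $n\ll(1+K)\log T$, and Theorem~\ref{thm:upper} is not optimal for fixed $n$ and $\eps$ as $T\to\infty$. The regret analysis also relies on the losses being fixed in advance, since an adaptive adversary could learn the direction of a block from its first rounds. Finally, it would be interesting to know whether the logarithmic factors in Theorem~\ref{thm:feasible} are necessary, and whether the rounding can be avoided.

\appendix
\section{Removing the Assumption on the Domain of the Losses}\label{sec:domain}

We return to the normalization $L=D=1$ and the parameters of Section~\ref{sec:alg}, with $K\ge1$.

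The usual shrinking argument suffices when $r\mathbb B\subseteq\D$ for a constant $r$. If $\zeta\le r$, run Algorithm~\ref{alg:main} on $(1-\zeta/r)\D$ with the same parameters. All actions then lie in $\D$, and the regret grows by at most $T\zeta/r$. If $\zeta>r$, playing $0$ has regret at most $T\le T\zeta/r$. So on the Euclidean ball, the rate \eqref{eq:K} is attained with feasible actions and no logarithmic loss.

We now prove Theorem~\ref{thm:feasible}, which needs no inner ball. A domain with empty interior is handled inside its affine hull.

\subsection{Rounding the Domain}

\begin{definition}\label{def:round}
Let $\rho\ge1$. A \emph{$\rho$-rounding} of $\D$ consists of an interior point, which we take as the origin, and a positive definite matrix $M$ such that
\[
\E_{Y\sim\N(0,M)}\|Y\|_\D\le1\qquad\text{and}\qquad\E_{Y\sim\N(0,M^{-1})}\max_{x\in\D}\ip Yx\le\rho n.
\]
Here $\|y\|_\D=\inf\{\lambda>0:y\in\lambda\D\}$.
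\end{definition}

For the $\ell_1$ ball, a multiple of the identity gives $\rho=O(\sqrt{\log(2n)})$. For a general body we use \cite[Corollary~1.7 and (15)]{BK}, which incorporates a mean width bound of E.~Milman. It states that if $n\ge2$ and the uniform distribution on $\D$ has mean zero and identity covariance, then
\[
\E_{u\sim\mathbb S}\|u\|_\D\cdot\E_{u\sim\mathbb S}\max_{x\in\D}\ip ux=O(\log^3n).
\]
Replacing $u$ by a standard Gaussian multiplies the left side by at most $n$. Definition~\ref{def:round} is invariant under linear changes of coordinates. So the barycenter and a suitable multiple of the covariance matrix of any convex body form an $O(\log^3(2n))$-rounding; the case $n=1$ is trivial. Sharper estimates appear in~\cite{Biz}.

Given a $\rho$-rounding, set
\[
\Lambda=15+2\log T,\qquad\Sigma=(\Lambda^2M^{-1}+nI)^{-1},\qquad W=2\Lambda\rho n.
\]

\begin{lem}\label{lem:gauss}
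Let $u\sim\N(0,\Sigma)$. Then $\Pr[u\notin\D]\le e^{-\Lambda}$ and $\E\max_{x\in\D}\ip{\Sigma^{-1}u}x\le W$. For each $x\in\D$, the standard deviation of $\ip{\Sigma^{-1}u}x$ is at most $\sqrt{2\pi}\,W$.
\end{lem}
\begin{proof}
Let $Y$ be a centered Gaussian vector and $\mathcal V$ a compact set containing $0$. For $v\in\mathcal V$, the standard deviation of $\ip Yv$ equals
\begin{equation}\label{eq:std}
\sqrt{2\pi}\,\E\max\{\ip Yv,0\}\le\sqrt{2\pi}\,\E\max_{v'\in\mathcal V}\ip Y{v'}.
\end{equation}
Since $\Sigma\preceq M/\Lambda^2$, Jensen's inequality gives $\E\|u\|_\D\le1/\Lambda$. The gauge $\|u\|_\D$ is the maximum of $\ip uv$ over the polar of $\D$. Gaussian concentration and \eqref{eq:std} therefore give
\[
\Pr[\|u\|_\D>1]\le\exp\big(-(\Lambda-1)^2/(4\pi)\big)\le e^{-\Lambda}.
\]
The vector $\Sigma^{-1}u$ is distributed as a sum of independent $\N(0,\Lambda^2M^{-1})$ and $\N(0,nI)$ vectors. Since $\D\subseteq\mathbb B$, its expected maximum over $\D$ is at most $\Lambda\rho n+n\le W$. The last claim follows from \eqref{eq:std}.
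\end{proof}

\subsection{The Modified Algorithm}

We need to approximate an expected projection with few oracle calls.

\begin{lem}\label{lem:mlmc}
Given independent samples of a random vector $Y$, one can use $O(k\log(2k))$ oracle calls to compute a point $\xt\in\D$ with $\E\|\xt-\E\Pi(Y)\|=O(\sqrt{\log(2k)/k})$.
\end{lem}
\begin{proof}
Let $\ell=\lceil\log_2k\rceil$, $P_l=\CG_{2^l}$ for $l\ge0$, and $P_{-1}=0$. By \eqref{eq:cg}, $\|P_l(y)-P_{l-1}(y)\|\le5\cdot2^{-l/2}$. For each $l=0,\dots,\ell$, average $2^{\ell-l}$ fresh copies of $P_l(Y)-P_{l-1}(Y)$. Let $X$ be the sum of these averages. Then $\E X=\E P_\ell(Y)$ lies within $2/\sqrt k$ of $z=\E\Pi(Y)$, and $\E\|X-\E X\|^2\le25(\ell+1)2^{-\ell}$.

Return $\xt=P_\ell(X)$. Since $z\in\D$, we have $\|\xt-z\|\le2/\sqrt k+\|X-z\|$. Each level uses $O(2^\ell)$ calls.
\end{proof}

Let $\bar a=6\Lambda\beta$, and let $G\sim\N(0,(12\Lambda/n)^2\Sigma^{-1})$ be independent of everything else. We make three changes to Algorithm~\ref{alg:main}.
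\begin{enumerate}
\item At the start of phase $j$, use Lemma~\ref{lem:mlmc} to compute an approximation $\xt_j\in\D$ of
\[
z_j=\E_G\,\Pi\big(-\eta(s_{j-1}+\sqrt{k-j+1}\,G)\big),
\]
and set $y_j=(1-\zeta)\xt_j$.
\item Draw the direction $u$ of each block from $\N(0,\Sigma)$. If both $u$ and $-u$ lie in $\D$, play $x_t=y_j+\zeta\sigma_tu$, compute $a$ as before, and clip it to $[-\bar a,\bar a]$. Otherwise play $y_j$ throughout the block and set $a=0$.
\item Set $g_j=\frac1{n\zeta}\sum_{i=1}^na_{j,i}\Sigma^{-1}u_{j,i}$.
\end{enumerate}
Every action is a convex combination of points of $\D$ and lies within distance $\zeta$ of $y_j$. The number of oracle calls is $O(k^2\log(2k))=O((T/n^2)\log(2T))$. The proof of Lemma~\ref{lem:privacy} applies to the unclipped scalars, after also conditioning on the Gaussian samples used in the first step. So the algorithm is $(\eps,0)$-private.

\subsection{Regret of the Modified Algorithm}

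For the analysis, extend $f_t$ to the convex $1$-Lipschitz function $x\mapsto\min_{y\in\D}\{f_t(y)+\|x-y\|\}$ on $\R^n$. Let $\widehat f_t(x)=\E f_t(x+\zeta u)$ with $u\sim\N(0,\Sigma)$. Since $\Sigma\preceq I/n$, we have $\E\|u\|^2\le1$, so Lemma~\ref{lem:reduce} applies. Define $\bar g_j$ as in that lemma, and let $b_j=\E_jg_j-\bar g_j$ be the bias.

\begin{lem}\label{lem:bias}
We have $\max_{x\in\D}|\ip{b_j}x|=O(\Lambda\rho/k)$.
\end{lem}
\begin{proof}
Fix a block, and let $a^\circ$ be the right side of \eqref{eq:decomp}, evaluated with the extended losses. Gaussian integration by parts gives $\E[f_t(y+\zeta u)\Sigma^{-1}u]=\zeta\nabla\widehat f_t(y)$. So $g_j$ would be unbiased if each $a$ were replaced by $a^\circ$.

As a function of the standard Gaussian $\Sigma^{-1/2}u$, the term $\Delta(u)$ is odd and $\beta$-Lipschitz. Also $|f_t(y_j\pm\zeta u)|\le1+\|u\|$. The Gaussian Poincar\'e inequality and \eqref{eq:params} give $\E_j(a^\circ)^2\le(1+4+32)\beta^2$.

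When $\pm u\in\D$, the coefficients of the signs in \eqref{eq:decomp} are at most $1/B$ in absolute value. Consider the events that $\pm u\in\D$ and that the three terms of \eqref{eq:decomp} exceed $\Lambda\beta$, $\Lambda\beta$ and $4\Lambda\beta$ in absolute value. Their probabilities are at most $2e^{-\Lambda^2/2}$, $2e^{-\Lambda^2/2}$ and $e^{-\Lambda}$, by Gaussian concentration, Hoeffding's inequality and the Laplace tail respectively. With Lemma~\ref{lem:gauss}, this shows that $a\ne a^\circ$ has conditional probability at most $7e^{-\Lambda}$.

We always have $|a-a^\circ|\le|a^\circ|\mathbf 1_{a\ne a^\circ}$. H\"older's inequality with exponents $2,4,4$ and Lemma~\ref{lem:gauss} give, for $x\in\D$,
\[
\frac1\zeta\,\E_j\big|(a-a^\circ)\ip{\Sigma^{-1}u}x\big|=O\Big(\frac\beta\zeta\,e^{-\Lambda/4}\,W\Big)=O\Big(\frac{\Lambda\rho\sqrt n}{\sqrt T}\Big).
\]
Average over the blocks and use $nk\le\sqrt T$.
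\end{proof}

The next lemma shows that the noise in $g_j$ increases a convex function by no more than $G$ does.

\begin{lem}\label{lem:convex}
For every convex Lipschitz function $\Psi$ on $\R^n$, we have $\E_j\Psi(g_j-\E_jg_j)\le\E\Psi(G)$.
\end{lem}
\begin{proof}
All expectations are conditional on the start of the phase. Consider one summand $X=aY$ of $g_j$, where $Y=\Sigma^{-1}u/(n\zeta)$. Let $X'$ be an independent copy and $\sigma$ an independent uniform sign. The standard symmetrization and contraction argument gives
\[
\E\Psi(X-\E X)\le\E\Psi(X-X')=\E\Psi(\sigma(X-X'))\le\E\Psi(2\sigma aY)\le\E\Psi(2\sigma\bar aY)=\E\Psi(2\bar aY).
\]
The first two inequalities follow from convexity. The third holds because $|a|\le\bar a$ and $\lambda\mapsto\Psi(\lambda y)+\Psi(-\lambda y)$ is even and convex.

The $n$ summands are independent, so we may replace them one at a time. The sum of $n$ independent copies of $2\bar aY$ is a centered Gaussian with covariance $\frac{4\bar a^2}{n\zeta^2}\Sigma^{-1}=(12\Lambda/n)^2\Sigma^{-1}$, which is the law of $G$.
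\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:feasible}]
It remains to bound the regret. Let $\Phi_j(s)=\E\Phi(s+\sqrt{k-j}\,G)$, with $\Phi$ as in \eqref{eq:phi}. Each $\Phi_j$ is convex and Lipschitz, and has an $\eta$-Lipschitz gradient. Moreover $\E\Phi_j(s+G)=\Phi_{j-1}(s)$ and $\nabla\Phi_{j-1}(s_{j-1})=-z_j$. By \eqref{eq:phi}, shifting the argument by $b$ changes $\Phi_j$ by at most $\max_{x\in\D}|\ip bx|$. Lemmas~\ref{lem:convex} and~\ref{lem:bias}, together with $\|\bar g_j\|\le1$, give
\[
\E_j\Phi_j(s_j)\le\Phi_{j-1}(s_{j-1}+\bar g_j+b_j)\le\Phi_{j-1}(s_{j-1})-\ip{\bar g_j}{z_j}+\frac\eta2+O(\Lambda\rho/k).
\]
At the two ends, Lemmas~\ref{lem:gauss} and~\ref{lem:bias} give
\[
\Phi_0(0)\le\sqrt k\cdot\frac{12\Lambda}n\,W=24\Lambda^2\rho\sqrt k,\qquad
\E\Phi_k(s_k)\ge-\E\sum_{j=1}^k\ip{\bar g_j}{x^*}-O(\Lambda\rho)-\frac1{2\eta}.
\]
Summing over the phases yields $\E\sum_j\ip{\bar g_j}{z_j-x^*}=O(\Lambda^2\rho\sqrt k)$. By Lemma~\ref{lem:mlmc}, $\E\|y_j-z_j\|\le\zeta+O(\sqrt{\log(2k)/k})$. Lemma~\ref{lem:reduce} and $nB\le2T/k$ now give $\E\Reg_T=O(\Lambda^2\rho\,T/\sqrt k)$. Since $1+K\le3k$ and $\Lambda=O(\log(2T))$, this is the claimed bound.
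\end{proof}

\end{document}
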